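\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\title{\bf Inference for the Distribution of Entries in Low-rank Completion with Application to Heterogeneous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

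\begin{document}
\maketitle

\begin{abstract}
This paper develops inference for the empirical distribution of the entries of a noisy, partially observed low-rank matrix. In a causal panel, this distribution gives the share of unit-periods that benefit from a treatment and the value of the optimal treatment rule. We assume that $d\ge2$ coordinates of the loadings and factors have bounded densities, and impose no smoothness on these densities. For an $n\times n$ panel, the minimax rate is $n^{-1}+(n\log n)^{-d/4}$ for the distribution function and $n^{-1}$ for the optimal value. The problem therefore becomes easier as the latent dimension grows. Although a single entry can only be learned at the rate $n^{-1/2}$, the whole distribution can be learned at the parametric rate $n^{-1}$ if and only if $d\ge4$. In that case we obtain asymptotic normality and uniform confidence bands. The estimator uses neither $d$ nor sample splitting.
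\end{abstract}

\section{Introduction}

Matrix completion is attractive in causal panels because it assigns a separate treatment effect to every unit in every period. The usual working model is
\begin{equation}\label{model}
Y=M+\cE,\qquad M=\beta F',
\end{equation}
where $Y$ is an $N\times T$ matrix with missing entries, $\beta$ and $F$ hold $K$ loadings and factors, and $\cE$ is noise. \citet{CKL} show that two least squares steps after a penalized fit give asymptotically normal estimates of entries and block averages of $M$.

Many questions about heterogeneity are not about averages. One wants to know how many units gain from a treatment, how the gains are spread, and how much could be won by treating only those who gain. If $M$ is the matrix of effects, these questions concern
\begin{equation}\label{targets}
G_0(x)=\frac1{NT}\sum_{i,t}1\{M_{it}>x\},\qquad G_1(x)=\frac1{NT}\sum_{i,t}(M_{it}-x)_+ .
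\end{equation}
Here $1-G_0$ is the distribution function of the effects, $G_0(0)$ is the share of positive effects, and $G_1(x)$ is the net gain of the best assignment when treatment costs $x$. Both functionals are nonsmooth in $M$. With $m=\min\{N,T\}$, each entry is estimated with an error of order $m^{-1/2}$, and entrywise bounds alone give no better accuracy for $G_0$.

We determine how well these quantities can be estimated. Suppose that $d\ge2$ coordinates of the loadings and factors have bounded densities. For comparable $N$ and $T$, and in a range of unbalanced panels, the minimax rate for $G_r$, $r\in\{0,1\}$, is
\begin{equation}\label{rate}
\cR_r=\frac1{\sqrt{NT}}+\frac1{(m\log m)^{(d+2r)/4}} .
\end{equation}
The upper and lower bounds agree, including the logarithm. For $N\asymp T\asymp n$ the rates are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=2$ & $d=3$ & $d\ge4$\\
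\midrule
Distribution function, share of positive effects & $(n\log n)^{-1/2}$ & $(n\log n)^{-3/4}$ & $n^{-1}$\\
Value of the optimal assignment & $n^{-1}$ & $n^{-1}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
Wherever the rate is $n^{-1}$, we give a feasible central limit theorem and a uniform confidence band. The procedure has three parts:
\begin{enumerate}
\item Estimate $M$ by three least squares steps, the last two with a small correction for heteroskedasticity.
\item Compute a standard error for every fitted entry.
\item Deconvolve the empirical distribution of the fitted entries, treating each as if it carried Gaussian noise with that standard error.
\end{enumerate}

Deconvolution normally needs a smoothness assumption. Here the factor structure supplies the smoothness, because the inner product of two independent vectors is more regular than either vector. The same fact controls the dependence among the $NT$ estimation errors, which is why the full sample can be used at every step.

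\subsection{Relation to the literature}

Inference for low-rank completion has concentrated on linear functionals. See \citet{CFMY}, \citet{XY}, \citet{CHLZ} and \citet{CKL,CKL2}, and, in the causal setting of \citet{Athey}, also \citet{CY} and \citet{AADS}. \citet{MTVZ} bound the row-wise error of estimated heterogeneous effects. \citet{CFW} treat smooth average partial effects in nonlinear factor models. We are not aware of earlier minimax rates or limit theory for \eqref{targets}. Three other lines of work are close.
\begin{enumerate}
\item \citet{OY}, \citet{JW} and \citet{GHL} study distributions and quantiles of unit-specific coefficients from noisy estimates. There, each unit contributes one coefficient. We have $NT$ strongly dependent estimates and seek the accuracy $(NT)^{-1/2}$.
\item In a cross-section, the distribution of individual effects is generally not identified \citep{HSC}. \citet{CFL} and \citet{LV} study sorted effects and optimal values when the heterogeneity comes from observed covariates. In our setting it is latent.
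\item The last step of our estimator is a deconvolution kernel estimator \citep{SC} with small errors \citep{Delaigle}. Logarithmic gains for nonsmooth functionals are known from \citet{LNS} and \citet{CL}.
\end{enumerate}
Our first two regressions follow \citet{CKL}. The correction removes the diagonal of a quadratic form, in the spirit of \citet{Bai} and \citet{KSS}. The Fourier decay of inner products is classical in harmonic analysis \citep{Hormander,Bourgain} and in randomness extraction \citep{CG}. The same exponent $d/2$ measures the ill-posedness of random coefficient binary choice models \citep{GK}. Our contribution is to show that this decay sets the exact statistical difficulty of \eqref{targets}, and that the resulting rate is attainable from noisy and incomplete data.

Section \ref{sec:model} describes the estimator and the ideas behind it. Section \ref{sec:results} contains the limit theory and the lower bound, Section \ref{sec:treat} treats causal effects, and Section \ref{sec:concl} states what remains open. All proofs are in the Appendix.

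We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a matrix $a$ with rows $a_i'$, $|a|_2$ is the root mean square and $|a|_\infty$ the maximum of the $\|a_i\|$. For $N\times T$ matrices, $\langle A,X\rangle=(NT)^{-1}\sum_{i,t}A_{it}X_{it}$ is the \emph{normalized} inner product.

\section{Model and Estimation}\label{sec:model}

The outcome $y_{it}=\beta_i'F_t+\varepsilon_{it}$ is observed when $\omega_{it}=1$, and $\Omega=[\omega_{it}]$. The rank $K$ is fixed and known. A leading case is the model $M_{it}=h_t(\zeta_i)$ of \citet{CKL} with a latent state $\zeta_i\in\mathbb R^d$, when each $h_t$ lies in the span of $K$ basis functions that include the linear ones. Then $\zeta_i$ forms the first $d$ coordinates of $\beta_i$. Additive unit and time effects can be included as further coordinates.

Put $g_0(y)=1\{y>0\}$ and $g_1(y)=y_+$, so that $G_r(x)=(NT)^{-1}\sum_{i,t}g_r(M_{it}-x)$. Like a block average, $G_r$ describes the units and periods in the sample.

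\subsection{Estimation procedure}

For candidate loadings and factors $(b,f)$, with residuals $e_{it}=y_{it}-b_i'f_t$, define
\begin{equation}\label{grams}
\begin{aligned}
S_i&=\sum_t\omega_{it}f_tf_t', &\quad \Sigma_i^\beta&=S_i^{-1}\Big(\sum_t\omega_{it}e_{it}^2f_tf_t'\Big)S_i^{-1},\\
B_t&=\sum_i\omega_{it}b_ib_i', &\quad \Sigma_t^F&=B_t^{-1}\Big(\sum_i\omega_{it}e_{it}^2b_ib_i'\Big)B_t^{-1}.
\end{aligned}
\end{equation}
The \emph{corrected regression of the rows on $f$} computes $b_i=S_i^{-1}\sum_t\omega_{it}f_ty_{it}$ for all $i$ and returns
\begin{equation}\label{corr}
b_i-S_i^{-1}\sum_t\omega_{it}\big(e_{it}^2B_t^{-1}-\Sigma_t^F\big)b_i .
\end{equation}
The corrected regression of the columns is defined by transposition. The inverse of a singular matrix is set to zero. From now on, the symbols in \eqref{grams} refer to the true pair $(\beta,F)$, and carry a hat when evaluated at $(\wh\beta,\wh F)$.

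Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\Lambda$ be a frequency cutoff.

\begin{algorithm}[Constructing the estimator for $G_r$]\label{alg}\

\noindent\textbf{Step 1} Let $\wh\Pi$ be diagonal with entries $\wh p_i=T^{-1}\sum_t\omega_{it}$. Let $\wt\beta$ hold the top $K$ left singular vectors of $\wh\Pi^{-1}(\Omega\circ Y)$.

\noindent\textbf{Step 2} Regress the observed part of each column of $Y$ on $\wt\beta$ to obtain $\wt F$.

\noindent\textbf{Step 3} Let $\wh\beta$ be the corrected regression of the rows on $\wt F$, and $\wh F$ the corrected regression of the columns on $\wh\beta$.

\noindent\textbf{Step 4} Set $\wh M_{it}=\wh\beta_i'\wh F_t$ and $\wh v_{it}=\wh F_t'\wh\Sigma_i^\beta\wh F_t+\wh\beta_i'\wh\Sigma_t^F\wh\beta_i$.

\noindent\textbf{Step 5} Return $\wh G_r(x)=\int g_r(y-x)\wh\varrho(y)\,dy$, where
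\[
\wh\varrho(y)=\frac1{2\pi}\int e^{-\ii\xi y}\chi(\xi/\Lambda)\,\frac1{NT}\sum_{i,t}\exp\Big(\ii\xi\wh M_{it}+\frac{\xi^2\wh v_{it}}2\Big)d\xi .
\]
\end{algorithm}

Step 1 may be replaced by any estimator of the loading space, such as a nuclear norm penalized one, that meets the error bound in the proof of Proposition \ref{prop:ls}. Below, $\kappa$ is the function with Fourier transform $\chi$, and
\[
\psi=g_r*\big(\Lambda\kappa(\Lambda\,\cdot)\big)
\]
is the smoothed version of $g_r$. Its $k$th derivative is $\psi^{(k)}$.

\subsection{A discussion of the main idea}

This subsection is informal.

\subsubsection{Why does a larger latent dimension help?}
Let $\mu$ and $\nu$ be the laws of $\beta_i$ and $F_t$. If they have bounded densities on $\mathbb R^d$, the integral operator with kernel $e^{\ii\xi b'f}$ is a rescaled Fourier transform, so its norm is $O(|\xi|^{-d/2})$. Discarding the frequencies above $\Lambda$ therefore changes $G_r$ by about $\Lambda^{-d/2-r}$.

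Noise of variance $1/m$ can be removed at frequency $\Lambda$ at the price of multiplying errors by $e^{C\Lambda^2/m}$. This is a small power of $m$ when $\Lambda$ is a small multiple of $\sqrt{m\log m}$, which gives the second term of \eqref{rate}. When $d=4$ and $N\asymp T$, the logarithm is what makes the bias in $\wh G_0$ negligible.

\subsubsection{Why is sample splitting unnecessary?}
The errors $\wh M_{it}-M_{it}$ are dependent and only approximately Gaussian. Their higher-order terms have size $1/m$, and $\psi$ has large derivatives, so entrywise bounds on these terms are useless. However, each such term is an inner product of a vector indexed by $i$ and a vector indexed by $t$. This structure survives entrywise products and exponentials. Oscillating matrices such as $[\psi^{(k)}(M_{it}-x)]$ are nearly orthogonal to \emph{every} matrix with this structure, however it depends on the data. We can thus replace the deconvolution factor by a multilinear polynomial in the noise whose mean is exactly one.

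\section{Asymptotic Results}\label{sec:results}

\subsection{Inferential theory}

Fix a constant $C_0\ge1$. Throughout, $m\to\infty$ and $\max\{N,T\}\le m^{C_0}$. The threshold $x$ ranges over $\cX=[-C_0^2,C_0^2]$.

\begin{assumption}[Loadings and factors]\label{a1}
(i) The $\beta_i$ are i.i.d.\ with law $\mu$. The sequence $(F_t)$ is independent of $\beta$, strictly stationary with marginal law $\nu$, and absolutely regular with mixing coefficient at most $C_0e^{-k/C_0}$ at lag $k$.

(ii) $\|\beta_i\|,\|F_t\|\le C_0$, and the eigenvalues of $\E\beta_i\beta_i'$ and $\E F_tF_t'$ are at least $1/C_0$.

(iii) For some $d$ with $2\le d\le K$, the first $d$ coordinates $\zeta_i$ of $\beta_i$ have a density bounded by $C_0$. The first $d$ coordinates of $F_t$ have a conditional density bounded by $C_0$ given the others.
\end{assumption}

The densities may be discontinuous and may change with the sample size. The other coordinates of $\beta_i$ may be discrete or may be functions of $\zeta_i$.

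\begin{assumption}[Observation pattern and noise]\label{a2}
(i) Given $(\beta,F)$, the $\omega_{it}$ are independent Bernoulli$(p_iq_t)$ variables. The unknown $p_i,q_t\in[1/C_0,1]$ may be arbitrary functions of $(\beta,F)$.

(ii) Given $\cC=\sigma(\beta,F,\Omega)$, the $\varepsilon_{it}$ are independent, with mean zero, variances $\sigma_{it}^2\ge1/C_0$, and sub-Gaussian norms at most $C_0$.
\end{assumption}

Let $\Pi=\mathrm{diag}(p_i)$ and $P_\beta=\beta(\beta'\Pi\beta)^{-1}\beta'\Pi$. The sensitivities of the smoothed target to $\beta_i$ and $F_t$ are
\[
\alpha_i(x)=\int\psi^{(1)}(\beta_i'f-x)f\,\nu(df),\qquad \theta_t(x)=\int\psi^{(1)}(b'F_t-x)b\,\mu(db).
\]
Stack the $\alpha_i'$ into a matrix $\alpha$, put $\alpha^\perp=(I-P_\beta')\alpha$, and define
\begin{equation}\label{W}
W_{it}(x)=\omega_{it}\Big(\frac1N\alpha_i^{\perp\prime}S_i^{-1}F_t+\frac1T\theta_t'B_t^{-1}\beta_i\Big),\qquad Z(x)=\sum_{i,t}W_{it}(x)\varepsilon_{it}.
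\end{equation}

\begin{theorem}[Linear representation and rate]\label{thm:rate}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $r\in\{0,1\}$. There are $c_0,C>0$, depending only on $(C_0,K,\chi)$, such that for $\sqrt m\le\Lambda\le c_0\sqrt{m\log m}$,
\[
\sup_{x\in\cX}\big|\wh G_r(x)-G_r(x)-Z(x)\big|=O_P\big(\Lambda^{-d/2-r}+m^{-6/5}\big).
\]
Moreover, if $\wh G_r$ is clipped to $[0,\sqrt m]$, then
\[
\Big(\E\sup_{x\in\cX}|\wh G_r(x)-G_r(x)|^2\Big)^{1/2}\le C\big((NT)^{-1/2}+\Lambda^{-d/2-r}+m^{-6/5}\big).
\]
\end{theorem}

For feasible inference, let $\psi_0$ be $\psi$ with $\Lambda$ replaced by $\Lambda_0=m^{1/8}$, and put
\[
\wh\alpha_i(x)=\frac1T\sum_t\psi_0^{(1)}(\wh M_{it}-x)\wh F_t,\qquad \wh\theta_t(x)=\frac1N\sum_i\psi_0^{(1)}(\wh M_{it}-x)\wh\beta_i .
\]
Let $\wh W$ be \eqref{W} evaluated at $(\wh\alpha,\wh\theta,\wh\beta,\wh F,\wh\Pi)$, and let $\wh\varepsilon_{it}=\omega_{it}(y_{it}-\wh M_{it})$. With independent standard normal multipliers $\eta_{it}$, define
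\[
\wh\cV(x)=\sum_{i,t}\wh W_{it}(x)^2\wh\varepsilon_{it}^2,\qquad Z^*(x)=\sum_{i,t}\wh W_{it}(x)\wh\varepsilon_{it}\eta_{it}.
\]
Let $\wh c_\tau$ be the $\tau$-quantile of $\sup_{x\in\cX}|Z^*(x)|$ given the data.

\begin{theorem}[Feasible CLT and uniform band]\label{thm:clt}
In addition to the conditions of Theorem \ref{thm:rate}, suppose that $\sqrt{NT}(\Lambda^{-d/2-r}+m^{-6/5})\to0$. Suppose also that, for some $x_0\in\cX$ and $c>0$, $NT\|W(x_0)\|_F^2\ge c$ with probability tending to one. Then
\[
\wh\cV(x_0)^{-1/2}\big(\wh G_r(x_0)-G_r(x_0)\big)\overset{D}{\longrightarrow}N(0,1),
\]
and $P\big(\sup_{x\in\cX}|\wh G_r(x)-G_r(x)|\le\wh c_\tau\big)\to\tau$ for every $\tau\in(0,1)$.
\end{theorem}

When $N\asymp T$, the choice $\Lambda=\sqrt m(\log m)^{1/4}$ meets the rate conditions whenever $d+2r\ge4$, and it involves no unknown constant. Inverting the band for $G_0$ gives simultaneous intervals for the quantiles of the entries.

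The condition on $W(x_0)$ excludes a vanishing first-order variance. Since $\beta'\alpha^\perp=0$, we have $\sum_{i,t}W_{it}\beta_iF_t'=T^{-1}\sum_t\theta_tF_t'$. By the Cauchy--Schwarz inequality and the law of large numbers, the condition holds if $\E[\psi^{(1)}(M_{it}-x_0)\beta_iF_t']$ stays away from zero. For fixed $\mu$ and $\nu$ in a model with additive unit and time effects, this is so when $M_{it}$ has positive density at $x_0$ (for $r=0$) or $P(M_{it}>x_0)>0$ (for $r=1$).

\subsection{Minimax optimality}

Let $\mathcal P$ be the set of data generating processes that satisfy Assumptions \ref{a1} and \ref{a2} for given $(C_0,K,d)$. Take $C_0$ sufficiently large in terms of $K$. The infima below run over all estimators.

\begin{theorem}\label{thm:lower}
For $r\in\{0,1\}$ there is $c>0$ such that, for all large $m$,
\[
\inf_{\wt G}\sup_{\mathcal P}\E|\wt G-G_r(0)|\ge c\,\cR_r .
\]
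Suppose further that $d+2r\le4$ or $\max\{N,T\}\le m^{7/5}$. Then $\cR_r$ is the minimax rate, both for $G_r(0)$ and for $G_r$ in the supremum norm on $\cX$. It is attained by the clipped estimator with $\Lambda=c_0\sqrt{m\log m}$. In this case also
\[
\inf_{\wt G}\sup_{\mathcal P}P\big(|\wt G-G_r(0)|>c\,\cR_r\big)\ge c .
\]
\end{theorem}

The lower bound already holds with complete data and standard normal errors. Hence, for $d\le3$, no estimator of the share of positive entries is uniformly $\sqrt{NT}$-consistent. For $d=4$, such an estimator exists if and only if $\max\{N,T\}=O(m\log^2m)$.

\section{Application to the Distribution of Treatment Effects}\label{sec:treat}

As in \citet{CKL}, let the mean potential outcomes be $M^{(\iota)}_{it}=\beta_i'F_t^{(\iota)}$ for $\iota\in\{0,1\}$. We observe a treatment indicator $\Upsilon_{it}$ and $y_{it}=M_{it}^{(\Upsilon_{it})}+\varepsilon_{it}$. The effect is
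\[
\Gamma_{it}=\beta_i'\big(F_t^{(1)}-F_t^{(0)}\big).
\]
If the two potential outcomes share the same error, as they do in that paper, $\Gamma_{it}$ is the individual treatment effect. Otherwise it is the mean effect for unit $i$ in period $t$. Define $G_r$ by \eqref{targets} with $\Gamma$ in place of $M$, and let $\cX=[-2C_0^2,2C_0^2]$.

Run Steps 1--4 of Algorithm \ref{alg} on each arm, with $\omega^{(1)}=\Upsilon$ and $\omega^{(0)}=1-\Upsilon$. Apply Step 5 to $\wh\Gamma=\wh M^{(1)}-\wh M^{(0)}$ and $\wh v=\wh v^{(1)}+\wh v^{(0)}$. Put $W=W^{(1)}-W^{(0)}$, where $W^{(\iota)}$ is \eqref{W} for arm $\iota$ with $\psi^{(1)}$ evaluated at the effect minus $x$. Here $\nu$ is the law of the pair $(F_t^{(0)},F_t^{(1)})$. Define $\wh W$ in the same way.

\begin{theorem}\label{thm:treat}
Let Assumption \ref{a1}(i) hold for the pairs $(F_t^{(0)},F_t^{(1)})$, part (ii) for each arm, and part (iii) for $F_t^{(1)}-F_t^{(0)}$. Given the loadings and factors, let the $\Upsilon_{it}$ be independent Bernoulli$(p_i)$ variables with $p_i\in[1/C_0,1-1/C_0]$. Let Assumption \ref{a2}(ii) hold given the loadings, factors and treatments. Then Theorems \ref{thm:rate}, \ref{thm:clt} and \ref{thm:lower} hold for the distribution of $\Gamma$.
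\end{theorem}

The treatment probabilities are unknown and may depend on the latent loadings. In a panel with $N\asymp T$, the theorem gives $\sqrt{NT}$ inference for the gain from optimal targeting, simultaneously over treatment costs, for every $d\ge2$. It does the same for the distribution of effects when $d\ge4$.

\section{Conclusion}\label{sec:concl}

The distribution of the entries of a low-rank matrix can be estimated much more accurately than the entries themselves. Under bounded densities, the attainable accuracy is set by the number of continuously distributed latent coordinates, and one estimator attains it without knowing that number.

Several cases remain open. We take the rank to be fixed and the missingness to be independent, whereas \citet{CKL} allow a slowly growing rank, an approximation error and clustered missingness. We do not treat $d=1$. When $d+2r\ge5$ and $\max\{N,T\}$ is much larger than $m^{7/5}$, the term $m^{-6/5}$ leaves a gap between our upper and lower bounds. The results are asymptotic, and we report no numerical study.

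\appendix
\begin{center}{\Large APPENDIX}\end{center}

\section{Conventions and tools}

Put $\ell=\log m$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(m^{-D_0})$. Here $D_0$ is any fixed number, on which constants may depend, so union bounds over polynomially many events are allowed. In the end we take $D_0=2C_0+2$, so that $m^{-D_0}\le(NT)^{-2}$.

We write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|\le C\ell^Ca$ w.h.p. We write $X=O_2(a)$ if $\E[X^21_{\mathcal H}]\le Ca^2$ for an event $\mathcal H$ that holds w.h.p. If a quantity is Lipschitz in $x$ with a constant polynomial in $m$, a grid argument makes a $\prec$ bound uniform over $\cX$. We do this without comment.

For a real or complex $N\times T$ matrix, the factorization norm is
\[
\|X\|_\gamma=\inf\{|U|_\infty|V|_\infty:X=UV'\}.
\]
It is a norm, with $\max|X_{it}|\le\|X\|_\gamma\le\sqrt m\max|X_{it}|$. Taking tensor products of rows gives $\|X\circ Y\|_\gamma\le\|X\|_\gamma\|Y\|_\gamma$ \citep[see][]{LSS}. Hence the entrywise exponential satisfies
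\begin{equation}\label{exp}
\|e^X\|_\gamma\le e^{\|X\|_\gamma},\qquad\|e^X-e^Y\|_\gamma\le\|X-Y\|_\gamma\,e^{\max\{\|X\|_\gamma,\|Y\|_\gamma\}}.
\end{equation}

We use Bernstein's inequality, including its Hilbert space form \citep{Pinelis}, and the following results.
\begin{itemize}
\item[(T1)] For independent centered $\varepsilon_j$ with bounded sub-Gaussian norms, $\varepsilon'A\varepsilon-\E\varepsilon'A\varepsilon\prec\|A\|_F$ \citep{RV}.
\item[(T2)] For independent centered $\varepsilon_j$ and $q\ge2$,
\[
\Big\|\sum_{|S|=k}a_S\prod_{j\in S}\varepsilon_j\Big\|_{L^q}\le\big(\sqrt{q-1}\max_j\|\varepsilon_j\|_{L^q}\big)^k\Big(\sum_Sa_S^2\Big)^{1/2}.
\]
This follows by induction from $\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2$ when $\E[Y|X]=0$ \citep{Rio}.
\item[(T3)] For independent vectors $u_1,\dots,u_n$ in a Hilbert space and $q\ge\max\{2,\log n\}$,
\[
\Big\|\,\big\|\textstyle\sum_ju_j\otimes u_j\big\|\,\Big\|_{L^q}\le2\big\|\sum_j\E u_j\otimes u_j\big\|+Cq\big\|\max_j\|u_j\|^2\big\|_{L^q}.
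\]
This is symmetrization followed by the inequality of \citet{Rudelson} in the span of the $u_j$; see also \citet{Oliveira}.
\item[(T4)] For any real random variable $X$, $\sup_xP(|X-x|\le1/\Lambda)\le C\Lambda^{-1}\int_{-\Lambda}^\Lambda|\E e^{\ii\xi X}|\,d\xi$ \citep{Esseen}.
\end{itemize}

\paragraph{Reduction to independent factors.} Split the periods into their residue classes modulo $\lceil C\ell\rceil$. By the coupling lemma of \citet{Berbee}, the factors in each class coincide w.h.p.\ with an i.i.d.\ sample from $\nu$ that is independent of $\beta$. An average over all periods is a convex combination of averages over the classes.

\paragraph{Standard bounds.} Let $Q=\mathrm{diag}(q_t)$. The coupling and standard concentration inequalities give, w.h.p.\ and for all $i$ and $t$,
\begin{equation}\label{design}
\begin{gathered}
S_i\succeq cT\,I,\quad B_t\succeq cN\,I,\quad\|S_i-p_iF'QF\|\le C\sqrt{T\ell},\quad\|B_t-q_t\beta'\Pi\beta\|\le C\sqrt{N\ell},\\
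\|\Omega-pq'\|+\|(\Omega-pq')\circ M\|\le C\sqrt{NT/m}.
\end{gathered}
\end{equation}
This event belongs to $\cC$, and all arguments conditional on $\cC$ take place on it. In addition, w.h.p., $\|\Omega\circ\cE\|\le C\sqrt{NT/m}$, $\max|\varepsilon_{it}|\le C\sqrt\ell$, $\|\Sigma_i^\beta\|\le C/T$ and $\|\Sigma_t^F\|\le C/N$.

\section{The least squares steps}

The errors of the infeasible regressions on the true factors and loadings are
\[
a_i^0=S_i^{-1}\sum_t\omega_{it}F_t\varepsilon_{it},\qquad c_t^0=B_t^{-1}\sum_i\omega_{it}\beta_i\varepsilon_{it}.
\]
Put $D=\wh M-M$, $L=a^0F'+\beta c^{0\prime}$, $L^\circ=L-P_\beta a^0F'$ and $v_{it}=F_t'\Sigma_i^\beta F_t+\beta_i'\Sigma_t^F\beta_i$.

\begin{proposition}\label{prop:ls}
(i) W.h.p., $\|L\|_\gamma\le C\sqrt{\ell/m}$ and $\|v\|_\gamma\le C/m$.

(ii) $\|D-L\|_\gamma\prec m^{-1}$ and $\|\wh v-v\|_\gamma\prec m^{-3/2}$.

(iii) For every $\cC$-measurable matrix $A$, $\langle A,D-L^\circ\rangle\prec m^{-3/2}\|A\|_F/\sqrt{NT}$.
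\end{proposition}

Call an $N\times K$ matrix $\rho$ \emph{negligible} if $N^{-1}\sum_iz_i'\rho_i\prec m^{-3/2}$ for each $\cC$-measurable $z$ with $|z|_2\le1$. The definition for $T\times K$ matrices is analogous.

\begin{lemma}\label{lem:reg}
Let $f=F+c$ depend arbitrarily on the data, with $|c|_\infty\prec m^{-1/2}$ and $|c-c^0|_2\prec m^{-1}$. Let $\beta+a$ be the corrected regression of the rows on $f$. Then $|a-a^0|_\infty\prec m^{-1}$, and
\[
a_i=a_i^0-(F'QF)^{-1}F'Qc\,\beta_i+\rho_i
\]
with $\rho$ negligible.
\end{lemma}

\begin{proof}
Put $\delta=c-c^0$, $X_i=\sum_t\omega_{it}F_tc_t'$ and $u_i(c)=\sum_t\omega_{it}c_t(\varepsilon_{it}-\beta_i'c_t)$. The uncorrected coefficient $b_i$ solves
\[
\Big(\sum_t\omega_{it}f_tf_t'\Big)(b_i-\beta_i)=S_ia_i^0-X_i\beta_i+u_i(c).
\]
Given $\cC$, the $c_t^0$ are independent, centered and of sub-Gaussian norm $O(N^{-1/2})$, and $\E[c_t^0\varepsilon_{it}|\cC]=O(1/N)$. Apply Bernstein's inequality to the terms in $c^0$ and the Cauchy--Schwarz inequality to those in $\delta$. This shows that $X_i$, $u_i(c)$ and $F'Qc$ are $O_\prec(T/m)$, uniformly in $i$. The matrix on the left is therefore $S_i+O_\prec(T/m)$, and
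\begin{equation}\label{bexp}
b_i-\beta_i=a_i^0-S_i^{-1}X_i\beta_i+S_i^{-1}u_i(c)+O_\prec(m^{-3/2}).
\end{equation}
In particular, $b_i$, $f_t$ and $e_{it}$ are uniformly within $O_\prec(m^{-1/2})$ of $\beta_i$, $F_t$ and $\varepsilon_{it}$. So the term subtracted in \eqref{corr} is $S_i^{-1}u_i^{\rm d}+O_\prec(m^{-3/2})$, where
\[
u_i^{\rm d}=\sum_t\omega_{it}\big(\varepsilon_{it}^2B_t^{-1}-\Sigma_t^F\big)\beta_i\prec T/N .
\]
This proves $|a-a^0|_\infty\prec m^{-1}$.

Now fix $z$ and put $\bar z_i=TS_i^{-1}z_i$, so that $|\bar z|_2\le C$. Three terms have to be examined.

First, $X_i=p_iF'Qc+\sum_t(\omega_{it}-p_iq_t)F_tc_t'$. By \eqref{design},
\[
p_iS_i^{-1}F'Qc=(F'QF)^{-1}F'Qc+O_\prec(m^{-3/2}).
\]
The other part of $X_i$ contributes $T^{-1}\sum_th_t'c_t$, where $h_t=N^{-1}\sum_i(\omega_{it}-p_iq_t)\beta_i\bar z_i'F_t$. The matrix $h$ is $\cC$-measurable, and $|h|_2\le Cm^{-1/2}$ by \eqref{design}. Hence $c^0$ contributes $O_\prec(m^{-1/2}(NT)^{-1/2})$ and $\delta$ contributes $O_\prec(m^{-3/2})$.

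Second,
\[
\Big|\frac1{NT}\sum_i\bar z_i'\big(u_i(c)-u_i(c^0)\big)\Big|\le C\Big(\frac{\|\Omega\circ\cE\|}{\sqrt{NT}}+|c|_2+|c^0|_2\Big)|\delta|_2\prec m^{-3/2}.
\]

Third, $u_i(c^0)$ is a quadratic form in $\cE$, and $u_i^{\rm d}$ is exactly its diagonal part. Thus $\sum_i\bar z_i'(u_i(c^0)-u_i^{\rm d})$ is a centered quadratic form. Its matrix is block diagonal in $t$, and the $(i,j)$ entry of each block is at most $C(1+\|\bar z_i\|)/N$ in absolute value. Its Frobenius norm is therefore $O(\sqrt T)$. By (T1), its contribution is $O_\prec(\sqrt T/(NT))=O_\prec(m^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
Part (i) holds because $|a^0|_\infty+|c^0|_\infty\le C\sqrt{\ell/m}$ w.h.p., and because $F_t'\Sigma_i^\beta F_t$ is the inner product of $\Sigma_i^\beta$ and $F_tF_t'$. The other term of $v$ is similar.

Let $\bar q=T^{-1}\sum_tq_t$. Since $\max_i|\wh p_i-p_i\bar q|\prec T^{-1/2}$, the matrix in Step 1 is within $O_\prec(\sqrt{NT/m})$ of $MQ/\bar q$ in operator norm. The $K$th singular value of $MQ$ is at least $c\sqrt{NT}$. By Wedin's theorem, the column space of $\wt\beta$ has a basis $b$ with $|b-\beta|_2\prec m^{-1/2}$. Replacing $b$ by $b(\beta'\Pi b)^{-1}\beta'\Pi\beta$ preserves this bound. The quantities $\wh M$, $\wh v$ and $\wh W$ do not depend on the basis, so we may assume that
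\[
\wt\beta=\beta+e,\qquad|e|_2\prec m^{-1/2},\qquad\beta'\Pi e=0 .
\]
Let $\Omega_t=\mathrm{diag}(\omega_{1t},\dots,\omega_{Nt})$ and let $\cE_t$ be the $t$th column of $\cE$. Then
\[
(\wt\beta'\Omega_t\wt\beta)(\wt F_t-F_t)=B_tc_t^0+e'\Omega_t\cE_t-\beta'(\Omega_t-q_t\Pi)eF_t-e'\Omega_teF_t .
\]
The matrix on the left is $B_t+O_\prec(N/\sqrt m)$. The last three terms are $O_\prec(N/\sqrt m)$ uniformly in $t$, by the Cauchy--Schwarz inequality. Their root mean squares over $t$ are $O_\prec(N/m)$, by the operator norm bounds. So $\wt F$ satisfies the hypotheses of Lemma \ref{lem:reg}.

Write $\wh\beta=\beta+a$ and $\wh F=F+\wh c$. Apply the lemma, and then its transposed version with input $\wh\beta$. We obtain $|a-a^0|_\infty+|\wh c-c^0|_\infty\prec m^{-1}$. Since $D=aF'+\beta\wh c\,'+a\wh c\,'$, this gives $\|D-L\|_\gamma\prec m^{-1}$. It also gives $\wh\Sigma_i^\beta-\Sigma_i^\beta\prec m^{-3/2}$ and $\wh\Sigma_t^F-\Sigma_t^F\prec m^{-3/2}$ uniformly, which completes (ii).

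The transposed lemma says that $\beta\wh c\,'=\beta c^{0\prime}-P_\beta aF'+\beta\wt\rho\,'$ with $\wt\rho$ negligible. Since $(I-P_\beta)\beta=0$,
\[
D-L^\circ=(I-P_\beta)\rho F'+\beta\wt\rho\,'+(a\wh c\,'-a^0c^{0\prime})+a^0c^{0\prime}.
\]
The first two terms obey the bound in (iii), because $\|P_\beta\|\le C$ and
\[
|AF/T|_2+|A'\beta/N|_2\le C\|A\|_F/\sqrt{NT}.
\]
The entries of the third term are $O_\prec(m^{-3/2})$. For the last term, the linear maps $\cE\mapsto a^0$ and $\cE\mapsto c^0$ have norms $O(T^{-1/2})$ and $O(N^{-1/2})$, and $\E[a_i^{0\prime}c_t^0|\cC]=O(1/(NT))$. So the quadratic form $NT\langle A,a^0c^{0\prime}\rangle$ has mean and Frobenius norm at most $C\|A\|_F/\sqrt{NT}$. Now (T1) finishes the proof.
\end{proof}

\section{Important lemmas on the latent variables}

For an integrable $\varphi$ with Fourier transform $\mathcal F\varphi$, put
\[
\cN(\varphi)=\int|\mathcal F\varphi(\xi)|(1+|\xi|)^{-d/2}d\xi .
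\]

\begin{lemma}\label{lem:osc}
The operator from $L^2(\mu)$ to $L^2(\nu)$ with kernel $e^{\ii\xi b'f}$ has norm at most $C(1+|\xi|)^{-d/2}$.
\end{lemma}

\begin{proof}
The norm is at most one. Write $\beta_i=(\zeta_i,\beta_{i2})$ and $f=(f_1,f_2)$, and let $\mu_1$ be the density of $\zeta_i$. Fix $u\in L^2(\mu)$ and $f_2$, and put $\bar u(\zeta)=\E[e^{\ii\xi\beta_{i2}'f_2}u(\beta_i)|\zeta_i=\zeta]$. The image of $u$ at $f$ is $\int e^{\ii\xi\zeta'f_1}\bar u(\zeta)\mu_1(\zeta)\,d\zeta$. By Plancherel's identity, the integral of its squared modulus against $\nu(df_1|f_2)$ is at most
\[
C_0(2\pi/|\xi|)^d\int|\bar u|^2\mu_1^2\le C_0^2(2\pi/|\xi|)^d\|u\|^2_{L^2(\mu)} .
\]
Integrate over $f_2$.
\end{proof}

The same bound holds for the adjoint, and for functions with values in a Hilbert space. By Fourier inversion, the kernel $\varphi(b'f-x)$ has operator norm at most $C\cN(\varphi)$. By Fourier inversion and Minkowski's inequality, if $\|u(f)\|\le1$ for all $f$, then
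\begin{equation}\label{env}
\Big\|\sup_x\Big\|\int\varphi(b'f-x)u(f)\,\nu(df)\Big\|\,\Big\|_{L^2(\mu)}\le C\cN(\varphi).
\end{equation}
This also holds with the roles of $\mu$ and $\nu$ exchanged. The next lemma carries these population bounds to the sample.

\begin{lemma}\label{lem:sample}
Suppose that $|\varphi(y)|+|\varphi^{(1)}(y)|/\Lambda\le(1+\Lambda|y|)^{-2}$, and let $A=[\varphi(M_{it}-x)]$. Uniformly in $x\in\cX$:

(a) $\|A\|_F^2\prec NT/\Lambda$.

(b) $\sup_{\|X\|_\gamma\le1}|\langle A,X\rangle|\prec\cN(\varphi)+m^{-3/4}$.

(c) For a fixed function $u$ with values in the unit ball of a Hilbert space, the root mean square over $i$ of
\[
\frac1T\sum_tA_{it}u(F_t)-\int\varphi(\beta_i'f-x)u(f)\,\nu(df)
\]
is $O_\prec(m^{-3/4})$. The same holds for column averages.
\end{lemma}

\begin{proof}
Passing to residue classes costs only powers of $\ell$, so we may take the $F_t$ to be i.i.d. Let $q$ be a large multiple of $\ell$. By Markov's inequality, an $L^q$ bound then gives a bound w.h.p. Define
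\[
w(b)=1+\int_{-\Lambda}^\Lambda\Big|\int e^{\ii\xi b'f}\nu(df)\Big|d\xi,\qquad w_i=w(\beta_i),
\]
and define $\wt w(f)$ and $\wt w_t$ symmetrically. Then $1\le w\le3\Lambda$, and $\E w_i\le C\ell$ by Lemma \ref{lem:osc}, since $d\ge2$. By (T4),
\begin{equation}\label{local}
\int\varphi(b'f-x)^2\nu(df)\le Cw(b)/\Lambda,\qquad\int\varphi(b'f-x)^2\mu(db)\le C\wt w(f)/\Lambda .
\end{equation}

A sum of independent variables in $[0,h]$ has $L^q$ norm at most $C(\text{mean}+qh)$. So $N^{-1}\sum_iw_i$ and $T^{-1}\sum_t\wt w_t$ have $L^q$ norms at most $C\ell$. Given $\beta$, $\sum_tA_{it}^2$ has $L^q$ norm at most $C(Tw_i/\Lambda+q)$. Therefore
\begin{equation}\label{frob}
\big\|\,\|A\|_F^2\big\|_{L^q}\le C\ell NT/\Lambda,
\end{equation}
which gives (a). Given $\beta_i$, Bernstein's inequality and \eqref{local} bound the vector in (c) by $O_\prec(\sqrt{w_i/(\Lambda T)}+1/T)$. Since $\Lambda\ge\sqrt m$, (c) follows.

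For (b), let $\bar A_{it}=A_{it}/\sqrt{w_i\wt w_t}$. The weights discount rows and columns whose entries cluster near $x$. Consider the functions
\[
u_i(f)=\varphi(\beta_i'f-x)\big/\sqrt{w_i\wt w(f)}
\]
in $L^2(\nu)$. They are i.i.d., with $\|u_i\|^2\le C/\Lambda$. Because the weights are at least one, $\|\E u_i\otimes u_i\|\le C\cN(\varphi)^2$. By (T3), the operator norm of their Gram matrix has $L^q$ norm at most $C(N\cN(\varphi)^2+q/\Lambda)$.

Given $\beta$, the columns of $\bar A$ are i.i.d., and their second moment matrix is this Gram matrix. By \eqref{local}, conditioning on $F$, the largest squared column norm has $L^q$ norm at most $C(N/\Lambda+q)$. A second use of (T3) gives
\[
\big\|\,\|\bar A\|^2\big\|_{L^q}\le C\big(NT\cN(\varphi)^2+q(N+T)/\Lambda+q^2\big).
\]
Thus $\|\bar A\|/\sqrt{NT}\prec\cN(\varphi)+m^{-3/4}$. Finally, for $X=UV'$,
\[
NT|\langle A,X\rangle|\le\|\bar A\|\Big(\sum_iw_i\Big)^{1/2}\Big(\sum_t\wt w_t\Big)^{1/2}|U|_\infty|V|_\infty .\qedhere
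\]
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $G_r^\Lambda(x)=(NT)^{-1}\sum_{i,t}\psi(M_{it}-x)$. Then
\[
\sup_{x\in\cX}|G_r(x)-G_r^\Lambda(x)|=O_2(\Lambda^{-d/2-r}+m^{-6/5}).
\]
\end{lemma}

\begin{proof}
The function $G_r$ is monotone and $G_r^\Lambda$ is $C\Lambda$-Lipschitz, so it suffices to consider a grid of mesh $m^{-3}$. Put $\Delta=g_r-\psi$. Since $\kappa$ is an even Schwartz function with integral one, $|\Delta(y)|\le C(1+\Lambda|y|)^{-2}$. Also
\[
\mathcal F\Delta(\xi)=\frac{1-\chi(\xi/\Lambda)}{(\ii\xi)^{r+1}},\qquad\text{so}\qquad\cN(\Delta)\le C\Lambda^{-d/2-r}.
\]
When $r=0$, $\Delta$ has a jump. But $M_{it}$ has no atoms, so \eqref{env} still holds on the grid, by mollifying $\Delta$ and passing to the limit.

Work in one residue class, with i.i.d.\ factors, and take the Hoeffding decomposition of the average of $\Delta(\beta_i'F_t-x)$. By \eqref{env}, the maximum over the grid of the mean and of the two linear projections has $L^2$ norm at most $C\cN(\Delta)$. This bound does not involve the size of the class.

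For the degenerate part, symmetrize in $i$ and then in $t$. The $L^q$ norm of its sum is at most that of $4\sum_{i,t}s_i\wt s_t\Delta(M_{it}-x)$, where $s_i,\wt s_t$ are independent signs. Apply (T2) and \eqref{frob}, whose proof at a fixed $x$ did not use the derivative. The degenerate part of the average is then $O_\prec((NT\Lambda)^{-1/2})=O_\prec(m^{-5/4})$. Averaging over the classes completes the proof.
\end{proof}

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{thm:rate}}

Let $A_x^{(k)}=[\psi^{(k)}(M_{it}-x)]$. Define matrices $H_k$ entrywise by
\[
\exp(zD-z^2\wh v/2)=\sum_{k\ge0}H_kz^k .
\]
Substitute $z=\ii\xi$ in Step 5. The series converges with all its derivatives on the support of $\chi(\cdot/\Lambda)$, so it can be integrated term by term. This gives the identity
\begin{equation}\label{series}
\wh G_r(x)=G_r^\Lambda(x)+\langle A_x^{(1)},D\rangle+\sum_{k\ge2}\langle A_x^{(k)},H_k\rangle .
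\end{equation}
Lemma \ref{lem:smooth} handles the first term.

Two integrations by parts give $|\kappa^{(n)}(y)|\le C(n+1)^2(1+|y|)^{-2}$. Hence, for $k>r$, we can write $\psi^{(k)}=Ck^2\Lambda^{k-r}\varphi_k$, where $\varphi_k$ satisfies the hypothesis of Lemma \ref{lem:sample} and
\[
\cN(\varphi_k)\le C\Lambda^{r-k}\int_0^\Lambda\xi^{k-r-1}(1+\xi)^{-d/2}d\xi .
\]
For $k\ge2$, this is at most $C\Lambda^{-\min\{d,3\}/2}$ if $r=0$, and at most $C\ell/\Lambda$ if $r=1$. Thus
\begin{equation}\label{eps}
\Lambda^{-r}\big(\cN(\varphi_k)+m^{-3/4}\big)\le C\epsilon\quad(k\ge2),\qquad\epsilon:=m^{-\min\{d+2r,3\}/4}.
\end{equation}

\noindent\textbf{Step 1. The linear term.} We have $\|A_x^{(1)}\|_F/\sqrt{NT}\prec m^{1/4}$. For $r=0$ this is Lemma \ref{lem:sample}(a), and for $r=1$ the entries are bounded. By Proposition \ref{prop:ls}(iii),
\[
\langle A_x^{(1)},D\rangle=\langle A_x^{(1)},L^\circ\rangle+O_\prec(m^{-5/4}).
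\]
Now $\langle A_x^{(1)},L^\circ\rangle$ is $Z(x)$ with $\alpha$ and $\theta$ replaced by $A_x^{(1)}F/T$ and $A_x^{(1)\prime}\beta/N$. These replacements have size $O_\prec(m^{-1/4})$ in $|\cdot|_2$, by Lemma \ref{lem:sample}(c) if $r=0$ and by Hoeffding's inequality in each residue class if $r=1$. The map $(\alpha,\theta)\mapsto W$ is linear, and by \eqref{design},
\begin{equation}\label{Wnorm}
\|W\|_F\le C(NT)^{-1/2}(|\alpha|_2+|\theta|_2).
\end{equation}
Hence $\langle A_x^{(1)},D\rangle=Z(x)+O_\prec(m^{-5/4})$, uniformly in $x$.

Let $Z_\xi$ be defined like $Z(x)$, with $\psi^{(1)}(y-x)$ replaced by $e^{\ii\xi y}$. By \eqref{Wnorm} and Lemma \ref{lem:osc}, its $L^2$ norm on the event \eqref{design} is at most $C(NT)^{-1/2}(1+|\xi|)^{-d/2}$. Fourier inversion gives
\begin{equation}\label{Zfourier}
Z(x)=\begin{cases}\dfrac1{2\pi}\displaystyle\int\chi(\xi/\Lambda)e^{-\ii\xi x}Z_\xi\,d\xi,&r=0,\\[8pt]
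Z(0)+\dfrac1{2\pi}\displaystyle\int\chi(\xi/\Lambda)\frac{e^{-\ii\xi x}-1}{\ii\xi}Z_\xi\,d\xi,&r=1.\end{cases}
\end{equation}
For $r=1$, $\alpha$ and $\theta$ are bounded, so $Z(0)=O_2((NT)^{-1/2})$. Minkowski's inequality now gives $\sup_x|Z(x)|=O_2((NT)^{-1/2})$ if $d+2r\ge3$. If $(d,r)=(2,0)$, it gives $O_2(\ell/m)$, which is $O_2(\Lambda^{-1})$.

\medskip\noindent\textbf{Step 2. Replacement by a multilinear polynomial.} Write $L_{it}=\sum_{j,s}\lambda^{it}_{js}\varepsilon_{js}$, where
\[
\lambda^{it}_{js}=\omega_{js}\big(1\{j=i\}F_t'S_i^{-1}F_s+1\{s=t\}\beta_i'B_t^{-1}\beta_j\big).
\]
We use the product expansion of \citet{McLeish}. Define matrices $E_k$ and $U_n$ by
\[
\prod_{j,s}(1+z\lambda^{it}_{js}\varepsilon_{js})=\sum_k(E_k)_{it}z^k,\qquad(U_n)_{it}=\sum_{j,s}(\lambda^{it}_{js}\varepsilon_{js})^n .
\]
Then $U_1=L$. For $|z|\le2\Lambda$ we have $|z\lambda^{it}_{js}\varepsilon_{js}|<1$ w.h.p., so
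\begin{equation}\label{product}
\sum_kE_kz^k=\exp\Big(\sum_{n\ge1}(-1)^{n-1}z^nU_n/n\Big).
\end{equation}
For $n\ge2$,
\[
(U_n)_{it}=\Big(\sum_s(\omega_{is}\varepsilon_{is}S_i^{-1}F_s)^{\otimes n}\Big)'F_t^{\otimes n}+\Big(\sum_j(\omega_{jt}\varepsilon_{jt}B_t^{-1}\beta_j)^{\otimes n}\Big)'\beta_i^{\otimes n}+(R_n)_{it}.
\]
Here $(R_n)_{it}$ comes from the single cell $(j,s)=(i,t)$ and is at most $(C\sqrt\ell/m)^n$ in absolute value. Hence
\[
\|R_n\|_\gamma\le\sqrt m(C\sqrt\ell/m)^n,\qquad\|U_n\|_\gamma\le m(C\sqrt\ell/m)^n,\qquad U_2=v+R_2 .
\]

Let $|z|=2\Lambda$. By these bounds and Proposition \ref{prop:ls}(i)--(ii), both $zD-z^2\wh v/2$ and the exponent in \eqref{product} have $\|\cdot\|_\gamma$ norm at most $Cc_0\ell$, and their difference is $O_\prec(m^{-1/2})$. So \eqref{exp} and Cauchy's coefficient estimate give, w.h.p.\ and for all $k$,
\[
\|H_k\|_\gamma\le m^{Cc_0}(2\Lambda)^{-k},\qquad\|H_k-E_k\|_\gamma\le C\ell^Cm^{Cc_0-1/2}(2\Lambda)^{-k}.
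\]
Since $|\psi^{(k)}|\le C\Lambda^k$, the terms of \eqref{series} with $k>5\ell$ sum to $O(m^{-3})$ when $c_0$ is small. For the others, Lemma \ref{lem:sample}(b) and \eqref{eps} give
\begin{equation}\label{replace}
\sup_x\sum_{2\le k\le5\ell}|\langle A_x^{(k)},H_k-E_k\rangle|\prec\epsilon\,m^{Cc_0-1/2}\sum_kk^22^{-k}.
\end{equation}

\noindent\textbf{Step 3. The multilinear terms.} Condition on $\cC$. For a $\cC$-measurable $A$, $NT\langle A,E_k\rangle$ is a homogeneous multilinear polynomial of degree $k$ in $\cE$. The sum of its squared coefficients is at most
\[
\frac1{k!}\Big\|\sum_{i,t}A_{it}(\lambda^{it})^{\otimes k}\Big\|^2 .
\]
Let $\mathbf e_i$ and $\mathbf e_t$ be coordinate vectors, and put $u^{it}=(T^{-1/2}\mathbf e_i\otimes F_t,\ N^{-1/2}\beta_i\otimes\mathbf e_t)$. The array $\lambda^{it}$ is the image of $u^{it}$ under a linear map that does not depend on $(i,t)$. This map has norm at most $C$, because $\sum_s\omega_{is}(f'S_i^{-1}F_s)^2=f'S_i^{-1}f\le C\|f\|^2/T$, and similarly for columns. Moreover,
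\[
u^{it\prime}u^{js}=1\{i=j\}F_t'F_s/T+1\{t=s\}\beta_i'\beta_j/N .
\]
In the $k$th power of this expression, mixed terms occur only when $(j,s)=(i,t)$. The sum of squared coefficients is therefore at most
\[
\frac{C^k}{k!\,m^k}\Big(\sum_i\Big\|\sum_tA_{it}F_t^{\otimes k}\Big\|^2+\sum_t\Big\|\sum_iA_{it}\beta_i^{\otimes k}\Big\|^2+\|A\|_F^2\Big).
\]
Take $A=A_x^{(k)}$. Bound the first sum by Lemma \ref{lem:sample}(c), \eqref{env} and \eqref{eps}, with $u(f)=(f/C_0)^{\otimes k}$. The second sum is symmetric, and Lemma \ref{lem:sample}(a) bounds the third. By (T2) with $q=100$, the conditional $L^q$ norm of $f_k(x):=\langle A_x^{(k)},E_k\rangle$, maximized over $x$, is
\[
O_2\Big(\frac{(C\Lambda/\sqrt m)^k}{\sqrt{k!}}\,\ell^C\epsilon\,m^{-1/2}\Big).
\]
The same bound holds for $f_k^{(1)}/\Lambda$, by taking $A=A_x^{(k+1)}$. The Sobolev inequality on intervals of length $1/\Lambda$ gives
\[
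\sup_\cX|f_k|^q\le C\Lambda\int_\cX\big(|f_k|^q+|f_k^{(1)}/\Lambda|^q\big),
\]
so the supremum over $x$ costs a factor $C\Lambda^{1/100}$. Since $\sum_ky^k/\sqrt{k!}\le\sqrt2e^{y^2}$,
\begin{equation}\label{chaos}
\sup_x\sum_{2\le k\le5\ell}|f_k(x)|=O_2\big(\ell^C\Lambda^{1/100}m^{Cc_0^2-1/2}\epsilon\big).
\end{equation}

\noindent\textbf{Step 4. Conclusion.} For small $c_0$, both \eqref{replace} and \eqref{chaos} are $O_2(\epsilon m^{-9/20})$. This is $O_2(m^{-6/5})$ if $d+2r\ge3$, and $O_2(\Lambda^{-1})$ if $(d,r)=(2,0)$. Together with Lemma \ref{lem:smooth} and Step 1,
\[
\sup_x|\wh G_r-G_r-Z|=O_2(\Lambda^{-d/2-r}+m^{-6/5}).
\]
This is the first claim. For the second, add the bound on $Z$ from Step 1. Clipping does not increase the error for large $m$, and the exceptional event adds at most $Cm(NT)^{-2}$ to the mean squared error. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

The rate condition forces $d+2r\ge4$. By Theorem \ref{thm:rate} we may replace $\wh G_r-G_r$ by $Z$. Put
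\[
Z^g=\sum_{i,t}W_{it}\sigma_{it}\eta_{it},\qquad Z^\dagger=\sum_{i,t}W_{it}\varepsilon_{it}\eta_{it}.
\]

\noindent\textbf{Step 1. Estimated weights.} Pass from $\wh\alpha$ to $\alpha$ in three moves.
\begin{itemize}
\item Replacing $(\wh M,\wh F)$ by $(M,F)$ costs $O_\prec(\Lambda_0^2m^{-1/2})$.
\item Replacing the average over $t$ by the integral against $\nu$ costs $O_\prec(\Lambda_0m^{-1/2})$.
\item Replacing $\psi_0$ by $\psi$ costs $O_P(m^{-1/8})$ in $|\cdot|_2$. This follows from \eqref{env}, since $\cN(\psi^{(1)}-\psi_0^{(1)})\le C\Lambda_0^{1-d/2-r}$.
\end{itemize}
These bounds are uniform in $x$ and also hold for $\wh\theta$. After normalization, the remaining ingredients of $\wh W$ and the observed residuals have errors $O_\prec(m^{-1/2})$. Here we use that $P_\beta$ is unchanged when $\Pi$ is multiplied by $\bar q$. By \eqref{Wnorm},
\begin{equation}\label{What}
\sqrt{NT}\sup_x\|\wh W(x)\circ\wh\cE-W(x)\circ\cE\|_F=O_P(m^{-1/9}).
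\end{equation}
A Gaussian maximal inequality on a polynomial grid then gives $\sqrt{NT}\sup_x|Z^*-Z^\dagger|=o_P(1)$.

\medskip\noindent\textbf{Step 2. Equicontinuity.} The representation \eqref{Zfourier} and the bound on $Z_\xi$ hold for $Z$, $Z^g$ and $Z^\dagger$ alike. On the event \eqref{design}, the expected modulus of continuity at scale $\delta$ of each process, multiplied by $\sqrt{NT}$, is at most
\[
C\int\min\{1,\delta|\xi|\}\,|\xi|^{-r}(1+|\xi|)^{-d/2}d\xi\le C\sqrt\delta .
\]

\noindent\textbf{Step 3. Finite-dimensional laws.} We have $NT\sup_x\|W(x)\|_F^2=O_P(1)$ and
\[
\sqrt{NT}\sup_x\max_{i,t}|W_{it}(x)|\le C\Lambda/m\to0 .
\]
By the Lindeberg theorem given $\cC$, the finite-dimensional laws of $\sqrt{NT}Z$ and $\sqrt{NT}Z^g$ merge in probability. By Chebyshev's inequality,
\[
NT\sum_{i,t}W_{it}(x_1)W_{it}(x_2)(\varepsilon_{it}^2-\sigma_{it}^2)=o_P(1).
\]
So the same is true of $\sqrt{NT}Z^\dagger$ given $(\cC,\cE)$. With \eqref{What}, this also shows that $\wh\cV(x_0)/\mathrm{Var}(Z(x_0)|\cC)\to1$ in probability, which proves the first claim.

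\medskip\noindent\textbf{Step 4. The band.} By Steps 1--3, the law of $\sqrt{NT}Z$ given $\cC$ and the law of $\sqrt{NT}Z^*$ given the data are both within $o_P(1)$ of the law of $\sqrt{NT}Z^g$ given $\cC$, in the bounded Lipschitz metric on $C(\cX)$. With probability arbitrarily close to one, the last law lies in a fixed compact set of centered Gaussian laws whose maximal variances are bounded away from zero. This follows from Step 2 and the condition on $W(x_0)$.

Under each such law the supremum norm has a continuous distribution function \citep{Tsirelson}. By compactness, these distribution functions are uniformly equicontinuous. So the three conditional distribution functions of the supremum norm differ by $o_P(1)$, uniformly in their argument. The coverage statement follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Take complete data, standard normal errors and i.i.d.\ factors. We may assume $0\le\wt G\le C_0^2$. The laws constructed below have bounded marginal and conditional densities, so they are admissible as loadings or as factors. By transposing if necessary, we may therefore take $m=T$.

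For points of the box $\mathcal B=[1,2]\times[-1,1]\times[-1,1]^{d-2}$, put
\[
X(a,s,y)=a(1,s,y),\qquad X^*(a^*,s^*,y^*)=a^*(-s^*,1,-y^*),
\]
so that $X'X^*=aa^*(s-s^*-y'y^*)$. Under $\mu_0$, the first $d$ coordinates are $X$ at a uniform point of $\mathcal B$. The other $K-d$ coordinates are independent of them and uniform on $\{-1,0,1\}^{K-d}$. Define $\nu_0$ in the same way from $X^*$. Laws whose densities relative to $\mu_0$ and $\nu_0$ lie in $[1/3,3]$ satisfy Assumption \ref{a1}.

\medskip\noindent\textbf{Step 1. An oscillating perturbation.} In this proof $\Lambda=C_1\sqrt{T\log T}$, with $C_1$ large. Take a nonzero $\chi_0\ge0$ in $C_c^\infty((1,2))$, and $\chi_1\in C_c^\infty((-1,1)^{d-1})$ equal to one on $[-\frac12,\frac12]^{d-1}$. Define
\[
\Psi(s,y)=\chi_1(s,y)\sin\big(\Lambda(s+\|y\|^2/2)\big),\qquad h=c_1\Lambda^{-r-1}\chi_0(a)\,\partial_s^{r+1}\Psi(s,y).
\]
The function $h$ has integral zero, and $|h|\le1/2$ for a small constant $c_1$. Put $d\mu_\pm=(1\pm h)\,d\mu_0$ and
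\[
J(f)=\int g_r(b'f)\,h\,d\mu_0(b).
\]

\noindent\textbf{Step 2. The perturbation moves the target.} Suppose that the last $K-d$ coordinates of $f$ vanish, which has $\nu_0$-probability $3^{d-K}$. Integrating by parts in $s$ gives
\[
|J(f)|\asymp\Lambda^{-r-1}\Big|\int\Psi(s^*+y'y^*,y)\,dy\Big| .
\]
The phase is $\Lambda(s^*-\|y^*\|^2/2+\|y+y^*\|^2/2)$. Uniformly over $|s^*|\le1/4$ and $\|y^*\|\le1/4$, the stationary phase formula shows that the integral equals
\[
(2\pi/\Lambda)^{(d-2)/2}\Big[\sin\Big(\Lambda\big(s^*-\|y^*\|^2/2\big)+\frac{\pi(d-2)}4\Big)+O(\Lambda^{-1})\Big].
\]
For $d=2$ there is no $y$, and this is immediate. Integrating over $s^*$ yields $\int|J|\,d\nu_0\ge c\Lambda^{-d/2-r}$.

For one choice of sign, the law $d\nu\propto(2\pm\operatorname{sign}J)\,d\nu_0$ satisfies $|\int J\,d\nu|\ge\frac13\int|J|\,d\nu_0$. Let $\E_\pm$ refer to the processes with latent laws $(\mu_\pm,\nu)$. Then
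\begin{equation}\label{sep}
|\E_+G_r(0)-\E_-G_r(0)|=2\Big|\int J\,d\nu\Big|\ge c\Lambda^{-d/2-r}.
\end{equation}

\noindent\textbf{Step 3. The perturbation is invisible.} Reveal $F$ and the last $K-d$ coordinates of every $\beta_i$. Their law is the same in both models. Since $\|F\|^2\le C_0^2T$, row $i$ of $Y$ can then be simulated from $\zeta_i+\sigma\eta_i$, where $\eta_i\sim N(0,I_d)$ and $\sigma^2=1/(C_0^2T)$. Let $\bar h$ be the difference of the two densities of $\zeta_i$, and let $\phi_\sigma$ be the density of $\sigma\eta_i$. The total variation distance between the two laws of the data is at most $N\|\bar h*\phi_\sigma\|_{L^1}$.

The map $X$ is a diffeomorphism. Hence $\bar h$ is the imaginary part of $u_\Lambda e^{\ii\Lambda\Phi}$, where $u_\Lambda$ has a fixed compact support and derivatives bounded uniformly in $\Lambda$, and $\Phi$ is smooth with nonvanishing gradient on that support. Repeated integration by parts gives $|\mathcal F\bar h(\xi)|\le C_n\Lambda^{-n}$ for $\|\xi\|\le c\Lambda$ and every $n$. By Plancherel's identity,
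\[
\|\bar h*\phi_\sigma\|_{L^2}\le C_n\Lambda^{d/2-n}+C\exp(-c^2\Lambda^2\sigma^2/2).
\]
The same bound holds for the $L^1$ norm on a fixed ball, and the mass outside a large fixed ball is $O(e^{-cT})$. Since $N\le T^{C_0}$, taking $n$ and $C_1$ large makes the total variation distance $o(\Lambda^{-d/2-r})$.

It follows that $|\E_+\wt G-\E_-\wt G|=o(\Lambda^{-d/2-r})$. With \eqref{sep},
\[
\E_+|\wt G-G_r(0)|+\E_-|\wt G-G_r(0)|\ge c(m\log m)^{-(d+2r)/4}.
\]

\noindent\textbf{Step 4. The parametric term.} Draw the latent variables from $(\mu_0,\nu_0)$ and reveal them. Compare the resulting matrix with the one in which every $s_i$ is replaced by $s_i+\delta$, where $\delta=c/\sqrt{NT}$. Both processes belong to $\mathcal P$. Every entry increases by an amount between $\delta$ and $4\delta$, so the conditional total variation distance is at most $1/2$ for small $c$.

The target increases, and its expected increase is at least $c\delta$, because $s-s^*-y'y^*$ has a density bounded below near zero. Apply Le Cam's two-point bound conditionally on the revealed variables, and then take expectations. This gives a risk of at least $c/\sqrt{NT}$, and the first claim follows.

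\medskip\noindent\textbf{Step 5. The remaining claims.} Under either extra condition, $m^{-6/5}\le C\cR_r$. So by Theorem \ref{thm:rate} the clipped estimator has root mean squared supremum error at most $C\cR_r$, and $\cR_r$ is the minimax rate.

Given any $\wt G$ and constants $B,c_2>0$, let $\bar G$ be the projection of $\wt G$ onto the interval $\wh G_r(0)\pm B\cR_r$. If this interval contains $G_r(0)$, then $|\bar G-G_r(0)|\le\min\{|\wt G-G_r(0)|,2B\cR_r\}$. Otherwise $|\bar G-G_r(0)|\le2|\wh G_r(0)-G_r(0)|$. Hence
\[
\E|\bar G-G_r(0)|/\cR_r\le c_2+2B\,P\big(|\wt G-G_r(0)|>c_2\cR_r\big)+2C^2/B .
\]
Apply the first claim to $\bar G$, with $c_2$ small and $B$ large. This gives the bound in probability. \qed

\subsection{Proof of Theorem \ref{thm:treat}}

Lemma \ref{lem:osc} applies to the kernel $\exp(\ii\xi b'(f^{(1)}-f^{(0)}))$. So Lemmas \ref{lem:sample} and \ref{lem:smooth} hold for $\Gamma$, with $u$ any function of the pair $(f^{(0)},f^{(1)})$. Proposition \ref{prop:ls} does not use Assumption \ref{a1}(iii), and it applies to each arm. It therefore holds for the differences across arms of $D$, $L$ and $L^\circ$, with $v=v^{(1)}+v^{(0)}$.

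In the proof of Theorem \ref{thm:rate}, take $\lambda^{it}=\lambda^{it,(1)}-\lambda^{it,(0)}$. These two arrays have disjoint supports, so $U_n=U_n^{(1)}+(-1)^nU_n^{(0)}$, and Step 2 is unchanged. In Step 3, define $u^{it}$ with the stacked vector $(F_t^{(0)},F_t^{(1)})$ in place of $F_t$. The other steps, and the proof of Theorem \ref{thm:clt}, use bounds that add across the two arms.

For the lower bound, let $F_t^{(1)}-F_t^{(0)}$ play the role of $F_t$. Draw $F_t^{(0)}$ independently and uniformly from $\{-1,1\}^K$, and take $p_i=1/2$. Reveal $F^{(0)}$ and both complete outcome matrices with independent standard normal errors; the actual data can be simulated from these. Given the other latent variables, the Fisher information is still $O(T)$ for each loading and $O(N)$ for each effect factor. The shift in Step 4 changes each mean by $O(\delta)$. So the proof of Theorem \ref{thm:lower} applies. \qed

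\end{document}
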